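# Counting spikes below the BBP threshold in non-Gaussian data with an unknown mixing matrix, when $n/p$ is large

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests on the number of spikes from $n$ observations $y=Tx$. Here $T$ is an unknown invertible $p\times p$ matrix, the coordinates of $x$ are i.i.d. with an unknown non-Gaussian law, and $TT^\top$ has a single bulk eigenvalue and finitely many large or small spikes. A spike separates from the sample spectrum only if its relative size exceeds $\sqrt{p/n}$. We show that this is not the limit of testing. Let $J$ be the Fisher information of the law, and let $\tau=\{2/(J+1)\}^{1/2}<1$. For every such law with ten finite moments, a single procedure counts all spikes of relative size at least $(\tau+\varepsilon)\sqrt{p/n}$, provided that $p\to\infty$ and $n/p$ exceeds a constant depending on the law, $\varepsilon$ and the number of spikes. For smooth sub-Gaussian laws in the same regime, no test is consistent below $(\tau-\varepsilon)\sqrt{p/n}$. The procedure uses an exhaustive search. If $n$ is at most a fixed power of $p$ and a sub-Gaussian law shares enough moments with the normal law, polynomials of logarithmic degree fail below $\sqrt{p/n}$, although $\tau$ can be arbitrarily small.

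*Key words and phrases:* Fisher information; Generalized spiked model; Independent component analysis; Low-degree polynomials; Testing the spikes.

## 1. Introduction

This paper concerns observations $y_a=Tx_a$, $a=1,\dots,n$, where $T$ is a deterministic $p\times p$ matrix and the $x_a$ have i.i.d. standardized coordinates. All but $M$ eigenvalues of $\Sigma=TT^\top$ equal $\sigma^2$. The others, $\sigma^2\alpha_1,\dots,\sigma^2\alpha_M$, are the spikes, and they may lie on either side of $\sigma^2$. Nothing is assumed about the singular vectors of $T$. This is the generalized spiked model of Jiang and Bai (2021) with one bulk. Jiang (2022) proposed a test on $M$ intended for every population law in that model. We ask how weak a spike can be if some test is still to find it.

The familiar answer is the BBP threshold. In the model of Johnstone (2001) with $p<n$, a spike produces an outlying sample eigenvalue when $|\alpha-1|$ exceeds $\sqrt{p/n}$, and not below that level (Baik, Ben Arous and Péché, 2005; Baik and Silverstein, 2006). For Gaussian data, Onatski, Moreira and Hallin (2013) showed that a subcritical large spike cannot be detected consistently. Dobriban (2017) found the best linear spectral statistics for a general bulk.

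Non-Gaussian noise is known to help when its entries are independent in the observed coordinates. In additive models, applying the score function to each entry lowers the threshold (Lesieur, Krzakala and Zdeborová, 2015; Perry et al., 2018). Montanari, Ruan and Yan (2018) adapted to an unknown noise law, and arXiv:2612.27413 treats optimal weak detection. The closest work to ours is Jung, Chung and Lee (2021), who used an entrywise transformation in the model $T=\Sigma^{1/2}$.

However, these methods need the axes along which the noise is independent. In the present model the axes are hidden by an unknown rotation with about $p^2/2$ parameters. Finding them is the problem of independent component analysis. Its efficiency theory is for fixed $p$ (Amari and Cardoso, 1997; Chen and Bickel, 2006). In high dimensions, Auddy and Yuan (2025) obtained optimal rates for the columns of the mixing matrix under a kurtosis condition. A threshold for spikes requires more, namely the operator norm error with its exact constant. We know of no earlier test that passes the BBP threshold when the axes are unknown.

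Our results are as follows. First, for every non-Gaussian law with ten moments, spikes can be counted down to $(\tau+\varepsilon)\sqrt{p/n}$ once $n/p$ exceeds a constant. Neither $T$ nor the law is used. Second, for smooth sub-Gaussian laws and large $n/p$, the constant $\tau$ cannot be improved even if the law and the axes are known. For these laws, then, the unknown rotation costs nothing as $n/p\to\infty$. Third, for sub-Gaussian laws with sufficiently many normal moments and $n$ polynomial in $p$, low-degree polynomials cannot pass the BBP threshold. This is evidence of a gap between statistics and computation for spikes that have no sparsity or other structure.

Section 2 constructs the test and states the two bounds. Section 3 applies the construction to covariance estimation, and Section 4 treats low-degree tests. Section 5 lists what remains open. Proofs not given in the text are in the Appendix.

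## 2. Test on spikes with an unknown mixing matrix

We consider the hypothesis
$$\mathcal H_0:M=M_0\qquad\text{against}\qquad M\ne M_0,$$
under the following assumptions. Throughout, $\xi$ has law $G$ and $\kappa=\sqrt{p/n}$.

**Assumption (a).** The entries $x_{ia}$ are i.i.d. with a fixed real non-Gaussian law $G$, which has mean 0, variance 1 and a finite tenth moment. The matrix $T$ is invertible.

**Assumption (b).** $\Sigma$ has the eigenvalue $\sigma^2$ with multiplicity $p-M$, and $M$ other eigenvalues $\sigma^2\alpha_k$. The number $M$ is fixed, while $\sigma$ and the $\alpha_k$ may vary with $p$ and $n$. We write $\theta_k=(\alpha_k-1)/\kappa$.

**Assumption (c).** $G$ has a density $e^{-V}$, where $V\in C^3$ and $V''$, $V'''$ are bounded. Also $\mathrm Ee^{\eta\xi^2}<\infty$ for some $\eta>0$.

Assumption (c) is needed only for the lower bound. Define
$$J=\sup_{f\in C_c^\infty}\{2\,\mathrm Ef'(\xi)-\mathrm Ef(\xi)^2\},\qquad \tau=\Big(\frac2{J+1}\Big)^{1/2}.\tag{2.1}$$
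This is the usual Fisher information. It equals $\int g'^2/g$ if $G$ has an absolutely continuous density $g$, and is infinite otherwise. Since $G$ is not Gaussian, $J>1$ and $0\le\tau<1$. The BBP threshold is $|\theta_k|=1$.

### 2.1 The procedure

Take an integer $m\ge4$. Split the sample into two batches of size $\lfloor n/m\rfloor$ and a third batch containing the rest. Within a batch, $N$ is its size, $\hat{\mathrm E}$ is the average and $S=\hat{\mathrm E}yy^\top$. On events where a formula is undefined, the output is arbitrary.

*Step 1.* On the first batch, put
$$\hat{\mathcal C}(a)=\max_{1/m\le t\le1}t^{-5/2}\big|\log\hat{\mathrm E}e^{ita^\top y}+t^2/2\big|,$$
with the principal logarithm. Among matrices $B$ with $BSB^\top=I$ and rows $B_i$, choose one that maximizes $\min_i\hat{\mathcal C}(B_i)$ to within $1/n$.

*Step 2.* Let $\varphi$ be the vector of the functions $\cos(lw/2^m)$ and $\sin(lw/2^m)$, $1\le l\le4^m$. For a real random variable $w$, let $\Gamma(w)$ be the residual covariance matrix in the linear regression of $\varphi(w)$ on $(1,w)$. Put
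$$b(w)=\mathrm E\varphi'(w)-\mathrm Ew\varphi(w),\quad \beta(w)=\{\Gamma(w)+I/m\}^{-1}b(w),\quad \mathcal I(w)=b(w)^\top\beta(w).$$
Given $B$ and a new batch, set $w=By$. Let $\hat\beta_i$ and $\hat{\mathcal I}_i$ be these quantities for the empirical law of the coordinate $w_i$, and let $\phi_i=\hat\beta_i^\top\varphi$. Form the matrix $A$ whose $i$th column is
$$\hat{\mathrm E}\Big[y\big\{w_i\,\hat{\mathrm E}\phi_i'(w_i)-\phi_i(w_i)+\hat{\mathrm E}\phi_i(w_i)\big\}\Big],$$
and put $\hat T=A\,\{\operatorname{diag}(A^{-1}SA^{-\top})\}^{1/2}$. Apply this update on the second batch with the $B$ of Step 1. Then apply it on the third batch with $B=\hat T^{-1}$.

*Step 3.* With the quantities of the third batch, put
$$\hat\tau^2=\frac2{2+p^{-1}\sum_i\hat{\mathcal I}_i},\qquad \hat\Sigma=S+(1-\hat\tau^2)(S-\hat T\hat T^\top).\tag{2.2}$$
Let $\hat l_j$ be the eigenvalues of $\hat\Sigma$. Let $\hat\sigma^2$ be their mean after the $\lceil\sqrt p\rceil$ largest and the $\lceil\sqrt p\rceil$ smallest are removed. Finally,
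$$\hat M=\#\big\{j:\ |\hat l_j/\hat\sigma^2-1|>(2\hat\tau+m^{-1/2})\kappa\big\}.$$
The test rejects $\mathcal H_0$ when $\hat M\ne M_0$.

We use the integer $m=m(n,p)$ defined in Section A.1 by a diagonal argument. It depends on $n$ and $p$ only.

Characteristic functions were used for source separation by Chen and Bickel (2005), among others. Step 2 is a FastICA step (Hyvärinen, 1999), with a score estimated by regression as in Chen and Bickel (2006). In (2.2), the difference of two estimators of $\Sigma$ serves as a control variate.

### 2.2 The threshold

**Theorem 1.** *Suppose that Assumptions (a) and (b) hold, and let $\varepsilon>0$. There is $C_0=C_0(G,\varepsilon,M)$ such that*
$$\mathrm P\Big[\#\{k:|\theta_k|\ge\tau+\varepsilon\}\le\hat M\le M\Big]\to1$$
*as $p\to\infty$, uniformly in $n\ge C_0p$ and in $T$.*

In particular, $\hat M=M$ with probability tending to one if every spike has $|\theta_k|\ge\tau+\varepsilon$. The spikes may be repeated, divergent or arbitrarily close to zero.

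**Theorem 2.** *Suppose that $G$ satisfies Assumptions (a) and (c). Let $0<\varepsilon<\tau$ and $M_0\ge0$. There are $C_0$ and $C_1$ such that the following holds for all large $p$ and all $n\ge C_0p$. Take any $\sigma,\alpha_1,\dots,\alpha_{M_0}$, and $\alpha=1+\theta\kappa$ with $0<|\theta|\le\tau-\varepsilon$. There are a positive definite $T_0$ whose covariance has these $M_0$ spikes, and a prior on positive definite $T$ whose covariance has the additional spike $\alpha$, such that the resulting laws of the data satisfy*
$$\mathrm P_1(\mathcal A)^2\le C_1\mathrm P_0(\mathcal A)\quad\text{for every event }\mathcal A.$$
*Hence no test has both worst-case error probabilities tending to zero.*

**Remark 1.** Under Assumptions (a)–(c), the threshold is exactly $\tau\sqrt{p/n}$ to first order when $p\to\infty$ and $n/p\to\infty$, at any rate. When $p/n\to c$ for a small fixed $c$, it lies between $(\tau-\varepsilon)\sqrt c$ and $(\tau+\varepsilon)\sqrt c$. The effective sample size is thus $n(J+1)/2$. This factor is already visible in the fixed-$p$ information matrix of Amari and Cardoso (1997).

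**Remark 2.** When the axes are known, the entrywise transformation of Jung, Chung and Lee (2021) amplifies a weak spike by $(1+\sqrt J)/2$, to first order. Our factor $\{(1+J)/2\}^{1/2}$ is strictly larger.

**Example 1.** The standardized Gamma law with shape 4, used in the simulations of Jiang (2022), has $J=2$. Theorem 1 applies with $\tau^2=2/3$.

**Example 2.** Uniform, exponential and discrete laws have $J=\infty$, so $\tau=0$. For these laws, subject to the moment condition, spikes of size $\varepsilon\sqrt{p/n}$ are counted for every $\varepsilon>0$ once $n/p$ is large.

**Example 3.** A nondegenerate bounded variable plus an independent normal variable satisfies Assumptions (a) and (c) after standardization. Both theorems apply.

## 3. Application to estimation of a general covariance matrix

The improvement does not require a spiked structure.

**Theorem 3.** *Suppose that Assumption (a) holds, and let $\varepsilon>0$. There is $C_0=C_0(G,\varepsilon)$ such that*
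$$\mathrm P\Big\{\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le(2\tau+\varepsilon)\sqrt{p/n}\Big\}\to1$$
*as $p\to\infty$, uniformly in $n\ge C_0p$ and in all invertible $T$.*

For the sample covariance matrix, the corresponding constant is at least 2 asymptotically (Yin, Bai and Krishnaiah, 1988; Chen and Pan, 2012). It is therefore suboptimal for every law in Assumption (a) once $n/p$ is large. If $J=\infty$ and $n/p\to\infty$, even its rate is suboptimal.

## 4. Application to the limits of low-degree tests

Only Step 1 requires an exhaustive search. To examine whether this can be avoided, we use the low-degree criterion (Kunisky, Wein and Bandeira, 2022). Let $\mathrm P_\theta$ be the law of the data matrix $Y$ when
$$T=O\{I+(\sqrt\alpha-1)uu^\top\},\qquad\alpha=1+\theta\kappa.$$
Here $u$ is any fixed unit vector and $O$ is a Haar orthogonal matrix.

**Theorem 4.** *Let $L\ge1$ be an integer and $0<\varepsilon<1$. Suppose that $G$ is sub-Gaussian and has the same first $40L$ moments as $N(0,1)$. For all large $p$, all $p\le n\le p^L$ and all $|\theta|\le1-\varepsilon$, every polynomial $f$ in the entries of $Y$ of degree at most $L\log p$ satisfies*
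$$|\mathrm E_\theta f-\mathrm E_0f|\le C_\varepsilon(\operatorname{Var}_0f)^{1/2}.$$

Such laws exist with $\tau$ arbitrarily small. As in Diakonikolas, Kane and Stewart (2017), take $\sqrt{1-\delta}\,\xi_0+\sqrt\delta\,\xi_1$, where $\xi_0$ has a Gauss–Hermite quadrature law and $\xi_1$ is an independent standard normal. This law satisfies Assumption (c), and (2.1) gives $J\to\infty$ as $\delta\to0$. For $C_0p\le n\le p^L$ and $\tau+\varepsilon\le|\theta|\le1-\varepsilon$, Theorem 1 distinguishes $\mathrm P_\theta$ from $\mathrm P_0$, while these polynomials do not strongly separate them.

*Proof.* Put $k=40L$ and $\lambda=\alpha-1$. Let $Q_\theta$ be the version of $\mathrm P_\theta$ with Gaussian entries, and let $\|\cdot\|_Q$ be the norm of $L^2(Q_0)$. We first show that, for $\deg f\le\ell\le2L\log p$ and large $p$,
$$|\mathrm E_\theta f-\mathrm E_{Q_\theta}f|\le3^\ell p^{-k/10}\|f\|_Q.\tag{4.1}$$

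Give polynomials in $z_1,\dots,z_n\in\mathbb R^p$ the inner product $\langle F,F'\rangle=\{F(\partial)F'\}(0)$. The map $f\mapsto\hat f=e^{\Delta/2}f$ sends Hermite polynomials to monomials, so it is an isometry from $L^2(Q_0)$. Let $t_i$ be the columns of $T$, let $w=Ou$, and let $c_r=\mathrm E\,\mathrm{He}_r(\xi)$. Sub-Gaussianity gives $|c_r|/r!\le C_G^r$. Conditionally on $O$, we have $\mathrm Ef(Y)=\langle\Phi_O,\hat f\rangle$, where
$$\Phi_O(z)=\mathrm Ee^{\langle z,Y\rangle-|z|^2/2}=\exp\Big\{\frac\lambda2\sum_a(w^\top z_a)^2\Big\}\prod_{i,a}\Big\{1+\sum_{r>k}\frac{c_r}{r!}(t_i^\top z_a)^r\Big\}.$$
The first factor alone gives the Gaussian expectation. The other terms are multiples of
$$\Psi_O=\Big\{\sum_a(w^\top z_a)^2\Big\}^j\prod_{i,a}(t_i^\top z_a)^{\nu_{ia}},$$
where $\nu\neq0$ and every nonzero $\nu_{ia}$ exceeds $k$. Write $d=\sum\nu_{ia}$ and $h=d+2j$. Only $h\le\ell$ contributes.

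The inner product of two products of linear forms is the permanent of their mutual inner products. Let $O'$ be an independent copy of $O$. Let $\mu$ be the largest modulus of the at most $(d+1)^2$ inner products between the vectors occurring in $\Psi_O$ and those in $\Psi_{O'}$. Replacing each of these inner products by $\mu$ gives, with scalar variables $z_a$,
$$|\langle\Psi_O,\Psi_{O'}\rangle|\le\mu^h\Big\|\Big(\sum_az_a^2\Big)^j\prod_{i,a}z_a^{\nu_{ia}}\Big\|^2\le\mu^hh^d(4n)^jj!.$$
We used $\|(\sum z_a^2)^j\|^2=2^jj!\,n(n+2)\cdots(n+2j-2)$. We also used that each further variable multiplies the squared norm by at most $h$.

All the vectors have length at most $\sqrt2$, so $\mathrm E\mu^h\le(d+1)^22^h(h/p)^{h/2}$. Since $|\lambda|\le\kappa$ and $h^j/j!\le e^h$,
$$\frac{(|\lambda|/2)^j}{j!}\,\|\mathrm E_O\Psi_O\|\le(d+1)(2e)^{h/2}(h^3/p)^{d/4}.$$
There are at most $2^d(np)^{d/k}\le2^dp^{d/8}$ arrays $\nu$ with total $d$. Summing over $j$ and $d>k$ proves (4.1).

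Now normalize $f$ so that $\mathrm E_{Q_0}f=0$ and $\|f\|_Q=1$. Hypercontractivity gives $\|f^2\|_Q\le3^{L\log p}$. Apply (4.1) to $f$ and $f^2$, and note that $3L\log3<k/10$. We obtain
$$\mathrm E_0f\to0,\qquad\operatorname{Var}_0f\to1,\qquad\mathrm E_\theta f-\mathrm E_{Q_\theta}f\to0.$$
Finally, let $\rho$ be the inner product of two independent uniform unit vectors. The Gaussian second moment formula (see Perry et al., 2018) gives
$$(\mathrm E_{Q_\theta}f)^2\le\mathrm E(1-\lambda^2\rho^2)^{-n/2}\le\mathrm E(1-\rho^2)^{-p\theta^2/2}.$$
The last expression is a ratio of beta functions, and is bounded for $|\theta|\le1-\varepsilon$. ∎

## 5. Conclusion

For i.i.d. non-Gaussian sources with ten moments and large $n/p$, the BBP threshold is not the limit for counting spikes, even when the mixing matrix is unknown. For smooth sub-Gaussian laws, the limit is lower by the factor $\{2/(J+1)\}^{1/2}$ as $n/p\to\infty$.

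Three questions remain. We have not found the exact threshold at a fixed ratio $p/n$, and our results say nothing about $p\ge n$ beyond the case $p=n$ of Theorem 4. Theorems 1 and 2 treat one bulk only. Theorem 4 concerns polynomials and laws with many normal moments; it is not a lower bound for all efficient algorithms.

## Appendix

### A.1 The main expansion

For a function $f$, write $f^\perp(w)=f(w)-\mathrm Ef(\xi)-w\,\mathrm E\xi f(\xi)$. Put $\mathcal I_m=\mathcal I(\xi)$ and $\phi=\beta(\xi)^\top\varphi$. Then
$$\mathcal I_m=\max_{f=\beta^\top\varphi}\big\{2\,\mathrm E(f^\perp)'(\xi)-\mathrm Ef^\perp(\xi)^2-|\beta|^2/m\big\}.$$
The families $\varphi$ are nested. In (2.1), we may replace $C_c^\infty$ by sums of an affine function and a trigonometric polynomial with dyadic frequencies. One direction follows by cutoffs, and the other by periodization and Fourier series. At $f^\perp(w)+a_0+a_1w$, the functional in (2.1) equals
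$$2\,\mathrm E(f^\perp)'-\mathrm E(f^\perp)^2+2a_1-a_1^2-a_0^2.$$
Hence $\mathcal I_m\uparrow J-1$.

When $\mathcal I_m>0$, put $r=-\phi^\perp/\mathcal I_m$. Then $\mathrm Er=\mathrm E\xi r=0$, $\mathrm Er'=-1$, and
$$(J-1)^{-1}\le\mathrm Er^2\le\mathcal I_m^{-1}.$$
The left inequality follows by using $w+tr(w)$ in (2.1). The right one follows from $\beta^\top\Gamma\beta\le\mathcal I_m$. Define
$$\tau_m^2=\frac2{2+\mathcal I_m},\qquad\omega=1-\tau_m^2,\qquad s_m^2=\frac m{m-2}\big\{(1-\omega)^2+2\omega^2\mathrm Er^2\big\}.$$
The two inequalities give
$$s_m\le\tau_m+2/m,\qquad s_m\to\tau,\qquad\tau_m\to\tau.\tag{A.1}$$

For $|t|\le1$, the characteristic function of $\xi$ is within $1/2$ of 1. Put
$$\Lambda(t)=\log\mathrm Ee^{it\xi}+t^2/2,\qquad\Lambda^*=\sup_{0<t\le1}t^{-5/2}|\Lambda(t)|.$$
Since $\Lambda(t)=O(|t|^3)$, the supremum is attained. It is positive, because a characteristic function equal to $e^{-t^2/2}$ near zero is Gaussian.

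Let $\mathcal G_m$ consist of the standardized laws with $\mathrm E|\xi|^{10}\le m$, $\mathcal I_m\ge1/m$ and $\Lambda^*\ge1/m$, for which $\Lambda^*$ is attained in $[1/m,1]$. Each law in Assumption (a) belongs to $\mathcal G_m$ for all large $m$. Let $\mu_k$ be the moments of the semicircle law on $[-2,2]$.

**Proposition 1.** *For each $m\ge4$ there is $c_m\in(0,1/m)$ with the following property. As $p\to\infty$, with probability tending to one, there is a symmetric matrix $Z$ with zero diagonal such that*

1. $\|T^{-1}\hat\Sigma T^{-\top}-I-\kappa Z\|\le\kappa/m$ *and* $|\hat\tau-\tau_m|\le1/m$;
2. $\|Z\|\le2s_m+1/m$;
3. $\|U^\top Z^kU-\mu_ks_m^kI\|\le1/m$ *for* $0\le k\le m$.

*The convergence is uniform in $n\ge p/c_m$, $G\in\mathcal G_m$, invertible $T$, and deterministic $U$ with at most $m$ orthonormal columns.*

Choose $p_m\ge m^2$ so that the failure probability is at most $1/m$ for $p\ge p_m$. We define $m(n,p)$ as the largest $m$ with $p/n\le c_m$ and $p\ge p_m$, and as 4 if there is none.

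Fix $G$, and take $m_0$ such that $G\in\mathcal G_m$ for all $m\ge m_0$. If $n\ge p/c_{m_0}$ and $p$ is large, then $m(n,p)\ge m_0$. The failure probability tends to zero uniformly in such $n$. Indeed, it does so for each of the finitely many $m\le m_1$, and it is at most $1/m_1$ for $m>m_1$.

In Sections A.2 and A.3, $m$ is fixed and constants may depend on it. The abbreviation "w.h.p." and the symbol $o(1)$ refer to $p\to\infty$, with the uniformity of Proposition 1. Matrix errors are in operator norm, and scalar functions act on vectors coordinatewise. Every batch has $\sqrt{p/N}\asymp\kappa$.

### A.2 Three lemmas

Call a centered random vector $z\in\mathbb R^p$ *$K$-regular* if two conditions hold. First, $\|u^\top z\|_5\le K$ for all unit vectors $u$. Second, w.h.p. each of $N$ independent copies has length at most $K(Np)^{1/4}$.

A vector with independent centered coordinates of $L^8$ norm at most $K$ is $CK$-regular. This follows from the Marcinkiewicz–Zygmund inequality, which in particular gives $\mathrm P\{|z|^2>K^2(p+\sqrt{Np})\}\le C/N^2$.

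**Lemma 1.** *If $z$ is $K$-regular and $z'$ is $K'$-regular, with any joint law, then w.h.p.*
$$\|\hat{\mathrm E}zz'^\top-\mathrm Ezz'^\top\|\le CKK'\kappa.$$

*Proof.* We use Theorem 1 of Tikhomirov (2018) with moment exponent 5. For a centered isotropic vector $\zeta\in\mathbb R^d$ whose marginals have bounded fifth moments, and $N\ge2d$, it gives
$$\|\hat{\mathrm E}\zeta\zeta^\top-I\|\le C\Big(N^{-1}\max_a|\zeta_a|^2+\sqrt{d/N}\Big)$$
with probability at least $1-1/d$. Let $\zeta=(z/K,z'/K')$. Take an independent centered Gaussian vector $\gamma$ with covariance $4I-\operatorname{Cov}\zeta$. Apply the bound to $(\zeta\pm\gamma)/2$ and add. The cross terms cancel, and the standard Gaussian bound handles $\hat{\mathrm E}\gamma\gamma^\top$. ∎

**Lemma 2.** *Let $x=(x_1,\dots,x_p)^\top$ be one column of the array. Let $R=I+D$ with $\|D\|\le3$, and $w=Rx$. Let $f$ be a component of $\varphi$.*

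*(i) The vector $f(w)-f(x)$, after centering, is $C\|D\|$-regular.*

*(ii) If every row and column of $D$ has length at most $\delta\le1$, then*
$$\mathrm E\{xf(w)^\top\}=R^\top\operatorname{diag}\{\mathrm Ef'(w_i)\}-\operatorname{diag}(e_i)+O(\delta^2),$$
*where $e_i=\mathrm Ef'(\xi)-\mathrm E\xi f(\xi)+O(\delta)$.*

*Proof.* (i) The length condition follows from $|f(w)-f(x)|\le C\|D\||x|$. Fix a unit vector $u$, and put $F(x)=u^\top\{f(Rx)-f(x)\}$. Let $x^{(l)}$ be $x$ with its $l$th coordinate set to zero, and let $w^{(l)}=Rx^{(l)}$. Taylor's formula gives
$$F(x)-F(x^{(l)})=x_lg_l+\rho_l,\qquad g_l=\sum_{i\ne l}u_iD_{il}f'(w_i^{(l)}),$$
where, with $a_l=\sum_i|u_i|D_{il}^2$,
$$|\rho_l|\le Cx_l^2a_l+C|u_l|\{|(Dx)_l|+|(Dx^{(l)})_l|\}.$$
The matrix $(D_{il}^2)$ has row and column sums at most $\|D\|^2$, so $|a|\le\|D\|^2$. The tenth moment then gives $\sum_l\|\rho_l\|_5^2\le C\|D\|^2$.

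Let $\mathrm E_l$ denote conditioning on $x_1,\dots,x_l$. Since $g_l$ does not involve $x_l$,
$$F-\mathrm EF=\sum_lx_l\,\mathrm E_{l-1}g_l+\sum_l(\mathrm E_l-\mathrm E_{l-1})\rho_l.$$
Burkholder's inequality bounds the second martingale by $C\|D\|$ in $L^5$. For the first, use the martingale Rosenthal inequality and the inequality $\|\sum\mathrm E_{l-1}g_l^2\|_{5/2}\le C\|\sum g_l^2\|_{5/2}$ (Burkholder, 1973). They give the bound $C\|\,|g|\,\|_5$.

Replacing $w^{(l)}$ by $w$ changes $g_l$ by at most $C|x_l|a_l$. After this replacement, $g$ is the off-diagonal part of $D^\top$ applied to the vector $(u_if'(w_i))_i$, which has bounded length. Hence $\|\,|g|\,\|_5\le C\|D\|$.

(ii) For $l\ne i$, expansion in $x_l$ gives $\mathrm Ex_lf(w_i)=D_{il}\mathrm Ef'(w_i)+O(D_{il}^2)$. The absolute row and column sums of the error are $O(\delta^2)$, and so is its norm. On the diagonal, define $e_i=R_{ii}\mathrm Ef'(w_i)-\mathrm Ex_if(w_i)$ and use $\|w_i-x_i\|_2\le\delta$. ∎

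The next lemma identifies the noise. Bounding a norm by comparing moments with those of a simpler matrix is an idea of Bandeira and van Handel (2016).

**Lemma 3.** *Let $\zeta_{ia}\in\mathbb R^2$ be i.i.d. and centered, and let $\Omega$ be symmetric. Suppose that $|\zeta_{ia}|\le K$, $\|\Omega\|\le K$ and $N\ge p$. Put $s^2=\mathrm E(\zeta_{11}^\top\Omega\zeta_{21})^2$, and define*
$$W_{ii}=0,\qquad W_{ij}=(Np)^{-1/2}\sum_{a=1}^N\zeta_{ia}^\top\Omega\zeta_{ja}\quad(i\ne j).$$
*For fixed $K$ and $k$ and deterministic unit vectors $u,v$, w.h.p.*
$$\|W\|\le s\big(2+\sqrt{p/N}\big)+o(1),\qquad u^\top W^kv=\mu_ks^ku^\top v+O_{k,K}\big(\sqrt{p/N}\big)+o(1).$$

*Proof.* Expand $W^k$ over walks $i_0,a_1,i_1,\dots,a_k,i_k$ with $i_{t-1}\ne i_t$. The weight of a walk is $\mathrm E\prod_t\zeta_{i_{t-1}a_t}^\top\Omega\zeta_{i_ta_t}$. It vanishes unless every edge $e=(i,a)$ that occurs has multiplicity $n_e\ge2$.

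*The norm.* Divide $\Omega$ by $s+\eta$, for an arbitrary $\eta>0$, and enlarge $K\ge1$. It then suffices to prove $\|W\|\le2+\sqrt{p/N}+o(1)$ when $s\le1$.

Let $\Psi=\operatorname{Cov}\zeta_{11}$. The symmetric matrix $\Psi^{1/2}\Omega\Psi^{1/2}$ has Frobenius norm $s$. Each factor of the weight links two different edges. Integrate out the edges with $n_e=2$. This leaves closed chains and open chains.

- A closed chain contributes $\operatorname{tr}(\Omega\Psi)^l$ with $l\ge2$, of modulus at most 1.
- An open chain joins edges of multiplicity at least 3 through a matrix $\Omega(\Psi\Omega)^l$, of norm at most $K^4$.

The weight therefore has modulus at most $\prod_{n_e\ge3}K^{3n_e}$.

Let $\chi$ be the standardized two-point variable with values $2K^9$ and $-1/(2K^9)$. Then $\mathrm E\chi^l\ge K^{3l}$ for all $l\ge3$. Let $X_\chi$ be a $p\times N$ matrix of independent copies, and let $W_\chi$ be the off-diagonal part of $X_\chi X_\chi^\top/\sqrt{Np}$. Comparing walks gives $|\mathrm E\operatorname{tr}W^k|\le\mathrm E\operatorname{tr}W_\chi^k$ for every $k$. Consequently, for $t>0$,
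$$\mathrm Ee^{t\|W\|}\le2p\,\mathrm Ee^{t\lambda_{\max}(W_\chi)}.$$

For i.i.d. standardized entries with four moments,
$$(\|X_\chi\|^2-N)/\sqrt{Np}-\sqrt{p/N}\to2$$
in probability. This is due to Yin, Bai and Krishnaiah (1988) when $p/N$ has a positive limit, and to Chen and Pan (2012) when it tends to zero. Passing to subsequences makes it uniform in $N\ge p$.

By Talagrand's convex concentration inequality, the excess $\eta_1$ of $\|X_\chi\|$ over its median is uniformly sub-Gaussian. Also
$$\lambda_{\max}(W_\chi)\le2+\sqrt{p/N}+o(1)+\frac{C(\eta_1+\eta_1^2)}{\sqrt p}+\max_i\frac{N-\sum_a\chi_{ia}^2}{\sqrt{Np}}.$$
Each variable in the maximum is sub-Gaussian with scale $O(p^{-1/2})$. Taking $t=p^{1/4}$ gives
$$\mathrm Ee^{t\|W\|}\le Cp^2\exp\big[t\{2+\sqrt{p/N}+o(1)\}\big].$$
Markov's inequality proves the bound.

*The moments.* Consider a contributing walk with $d$ distinct indices $i$ and $q$ distinct indices $a$. It has at most $k$ distinct edges, so $d+q\le k+1$. Each $a$ is visited at least twice, so $q\le k/2$.

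Closed walks of a given shape contribute $u^\top v$ times $O\{(p/N)^{k/2-q}p^{d+q-k-1}\}$. The leading shapes have $q=k/2$ and $d+q=k+1$. They are the $\mu_k$ rooted plane trees with $k/2$ edges, each edge subdivided by an index $a$, and each has weight $s^k$. If $i_0\ne i_k$, some edge has odd multiplicity, so $d+q\le k$. Since $\|u\|_1\|v\|_1\le p$, these walks contribute $O(1/p)$. This gives the stated mean.

The variance is a sum over pairs of walks that share an edge. Now $d+q\le2k+1$ and $q\le k$. Suppose the four endpoints take $d_0$ distinct values, of which $d_1$ occur only once. The shape contributes $O(p^{d_1/2-d_0+d+q-2k})$, which is $O(p^{-1/2})$ if $d_0\ge2$.

If $d_0=1$, both walks are closed. The equality $d+q=2k+1$ would force a tree with all multiplicities 2, on which two closed walks cannot share an edge. So the contribution is $O(1/p)$. Chebyshev's inequality completes the proof. ∎

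### A.3 Proof of Proposition 1

In each batch write $S_x=\hat{\mathrm E}xx^\top$. Lemma 1 gives $S_x=I+O(\kappa)$ w.h.p. We take $c_m$ small whenever needed.

**The pilot.** For a unit vector $a$, let $\mathcal C(a)$ be the population contrast of $a^\top x$. Independence gives $\log\mathrm Ee^{ita^\top x}+t^2/2=\sum_l\Lambda(a_lt)$. Therefore
$$\mathcal C(a)\le\Lambda^*\sum_l|a_l|^{5/2}\le\Lambda^*\|a\|_\infty^{1/2},\tag{A.2}$$
while $\mathcal C$ equals $\Lambda^*$ at each coordinate vector.

Symmetrization, the contraction principle and the bounded differences inequality give, w.h.p.,
$$\sup_{|a|\le2}\big|\hat{\mathrm E}e^{ia^\top x}-\mathrm Ee^{ia^\top x}\big|\le C\kappa.$$
The candidates in Step 1 are exactly the matrices with $BT=OS_x^{-1/2}$ for an orthogonal $O$. The map $a\mapsto\mathrm Ee^{ia^\top x}$ is 1-Lipschitz. Hence $\hat{\mathcal C}(B_i)=\mathcal C(O_i)+O(\kappa)$, uniformly over candidates and rows.

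Compare the chosen $O$ with the candidate $O=I$. By (A.2), every row of $O$ has an entry of modulus at least $1-C\kappa$. These entries lie in different columns.

Replacing $B$ by $\Pi B$, for a signed permutation $\Pi$, replaces $\hat T$ by $\hat T\Pi^\top$ in Step 2. This holds because each component of $\varphi$ is even or odd. It leaves $\hat\Sigma$ and $\hat\tau$ unchanged. We may thus assume $O_{ii}\ge1-C\kappa$ for all $i$. The $i$th row and column of $O-I$ have squared length $2-2O_{ii}$. So $BT=I+D$ satisfies the conditions of Lemma 2 with
$$\|D\|\le3,\qquad\delta^2\le C\kappa.\tag{A.3}$$

**One update.** Condition on the earlier batches. Suppose that $R=BT=I+D$, that $\|D\|\le3$, and that the largest row or column length $\delta$ of $D$ is at most $C\sqrt\kappa$. For scalar functions $f$ and $g$, let $\mathcal N(f,g)$ be $\hat{\mathrm E}zz'^\top-\mathrm Ezz'^\top$, where $z$ and $z'$ are the centered vectors $f(x)$ and $g(x)$. Let $\iota$ be the identity function. We claim that w.h.p.
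$$T^{-1}\hat T=I+\mathcal N(\iota,\iota+r)+\mathcal E,\qquad\mathcal E=O(\delta^2+\kappa\|D\|+\kappa^2)+o(\kappa).\tag{A.4}$$
Below, $\mathcal E$ denotes any error of this order.

Let $A_f$ be the matrix $A$ computed with a fixed component $f$ of $\varphi$ in place of every $\phi_i$. Then
$$T^{-1}A_f=S_xR^\top\operatorname{diag}\{\hat{\mathrm E}f'(w_i)\}-\hat{\mathrm E}\{xz^\top\}+(\hat{\mathrm E}x)(\hat{\mathrm E}z)^\top,$$
where $z=f(w)-\mathrm Ef(w)$. We treat the three terms in turn.

For the first, Hoeffding's inequality gives $\max_i|\hat{\mathrm E}f'(w_i)-\mathrm Ef'(w_i)|=o(\kappa)$. Also $\mathrm Ef'(w_i)=\mathrm Ef'(\xi)+O(\delta)$. The term is therefore
$$R^\top\operatorname{diag}\{\mathrm Ef'(w_i)\}+\mathrm Ef'(\xi)\,\mathcal N(\iota,\iota)+\mathcal E.$$

For the second, Lemmas 1 and 2(i) give $\hat{\mathrm E}xz^\top=\mathrm Exf(w)^\top+\mathcal N(\iota,f)+O(\kappa\|D\|)$.

The third is $O(\kappa^2)$. Indeed, in $|\hat{\mathrm E}z|^2$ the diagonal terms sum to $O(p/N)$. The other terms have mean zero and total variance $O(p/N^2)$, because $\operatorname{Cov}z$ is bounded by Lemma 2(i). The same argument applies to $\hat{\mathrm E}x$.

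Lemma 2(ii) now yields
$$T^{-1}A_f=\operatorname{diag}(e_i)+\mathcal N\big(\iota,\ \mathrm Ef'(\xi)\,\iota-f\big)+\mathcal E.$$

The empirical moments that define $\hat\beta_i$ and $\hat{\mathcal I}_i$ are within $o(1)$ of their means, uniformly in $i$. This follows from fourth moment bounds and a union bound. Those means differ from the corresponding moments of $\xi$ by $O(\delta)$. Thus
$$\hat\beta_i=\beta(\xi)+O(\delta)+o(1),\qquad\hat{\mathcal I}_i=\mathcal I_m+O(\delta)+o(1).\tag{A.5}$$

The matrix $A$ is the sum of the $A_f$, each multiplied on the right by the diagonal matrix of its coefficients in the $\hat\beta_i$. Moreover $\mathrm E\phi'(\xi)\,\iota-\phi$ equals $\mathcal I_m(\iota+r)$ up to a constant. Hence
$$T^{-1}A=\{I+\mathcal N(\iota,\iota+r)+\mathcal E\}\operatorname{diag}(\bar e_i),\qquad\bar e_i=\mathcal I_m+O(\delta)+o(1)>0.$$

A diagonal entry of $\mathcal N(\iota,\iota)$ or $\mathcal N(\iota,r)$ exceeds $\eta\kappa$ in modulus with probability $O(\eta^{-4}p^{-2})$. So all these entries are $o(\kappa)$ w.h.p. It follows that $(A^{-1}SA^{-\top})_{ii}=\bar e_i^{-2}(1+\mathcal E)$, which proves (A.4).

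**The final estimator.** By (A.3), (A.4) and Lemma 1, the second batch gives $T^{-1}\hat T=I+O(\kappa)$. In the third batch we therefore have $\delta\le\|D\|\le C\kappa$, and $\mathcal E=O(\kappa^2)+o(\kappa)$. By (A.5), $\hat\tau=\tau_m+O(\kappa)+o(1)$. Substitution in (2.2) gives
$$T^{-1}\hat\Sigma T^{-\top}=I+(1-\omega)\mathcal N(\iota,\iota)-\omega\{\mathcal N(\iota,r)+\mathcal N(r,\iota)\}+O(\kappa^2)+o(\kappa).$$
The diagonal of the linear term is $o(\kappa)$. Its off-diagonal entries are $N^{-1}\sum_a\zeta_{ia}^\top\Omega\zeta_{ja}$, where
$$\zeta_{ia}=\begin{pmatrix}x_{ia}\\r(x_{ia})\end{pmatrix},\qquad\Omega=\begin{pmatrix}1-\omega&-\omega\\-\omega&0\end{pmatrix}.$$
Each summand has variance $(1-\omega)^2+2\omega^2\mathrm Er^2$.

Replace $\zeta_{ia}$ by the centered version of $\zeta_{ia}1\{|x_{ia}|\le K\}$. The change is $O(K^{-1/4})$ in $L^8$. By Lemma 1, the matrix changes by $O(K^{-1/4}\kappa)$, and the variance changes by $O(K^{-1/4})$.

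Let $Z=\sqrt{n/N}\,W$, where $W$ is the matrix of Lemma 3 for the truncated variables. Note that $n/N\to m/(m-2)$. Choose first $K$ large and then $c_m$ small. Lemma 3 gives all three assertions. ∎

### A.4 Proofs of Theorems 1 and 3

Theorem 3 follows from assertions 1 and 2 of Proposition 1 and from (A.1), because $\Sigma^{-1/2}T$ is orthogonal.

For Theorem 1, let the columns of $U$ be orthonormal eigenvectors of $T^\top T$ for the spikes. Work on the event of Proposition 1, with $m\ge M$ large in terms of $G$ and $\varepsilon$. The remaining argument is deterministic. Write $T^{-1}\hat\Sigma T^{-\top}=I+\kappa Z'$, so that $\|Z'-Z\|\le1/m$. Put
$$\Theta=\operatorname{diag}\{(1-1/\alpha_k)/\kappa\}.$$
For $\lambda=1+\kappa z$, the matrix $\hat\Sigma-\lambda\sigma^2I$ is congruent to
$$Z'-zI+\lambda U\Theta U^\top.\tag{A.6}$$

The eigenvalue counting functions of $\hat\Sigma/\sigma^2$ and $I+\kappa Z'$ therefore differ by at most $M$. Since $\operatorname{tr}Z=0$ and $M\le m\le\sqrt p$, it follows that $|\hat\sigma^2/\sigma^2-1|\le C\kappa/m$, with an absolute constant $C$. The two cutoffs in $\hat M$ are thus $\sigma^2(1\pm\kappa z_\pm)$, where
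$$z_\pm=2\tau_m+m^{-1/2}+O(1/m).$$
By (A.1), $z_\pm>\|Z'\|$ for large $m$.

At $z=z_+$, the number of positive eigenvalues of (A.6) is at most the number of $\alpha_k>1$. At $z=-z_-$, the number of negative eigenvalues is at most the number of $\alpha_k<1$. Hence $\hat M\le M$.

For the other inequality, put $\vartheta=\tau+\varepsilon/3$ and $z_1=\vartheta+\tau^2/\vartheta>2\tau$. The semicircle law satisfies $\sum_k\mu_k\tau^kz_1^{-k-1}=1/\vartheta$. Expand $(z_1I-Z)^{-1}$ in a geometric series and use assertions 2 and 3. For large $m$ we have $z_++1/m\le z_1$, and so
$$H:=U^\top(z_+I-Z')^{-1}U\succeq U^\top(z_1I-Z)^{-1}U\succeq(\tau+\varepsilon/2)^{-1}I.$$

For $a\in\mathbb R^M$, put $w=(z_+I-Z')^{-1}UH^{-1}a$. Then $U^\top w=a$, and the quadratic form of (A.6) at $w$ equals
$$a^\top(\lambda\Theta-H^{-1})a.$$
If $\theta_k\ge\tau+\varepsilon$, then $\lambda\Theta_{kk}\ge\theta_k/(1+\kappa\theta_k)>\tau+\varepsilon/2$ for small $\kappa$. The form is therefore positive for all nonzero $a$ supported on these indices. So at least that many eigenvalues exceed the upper cutoff.

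The same argument, applied to $-Z'$ and $-\Theta$ with $\lambda=1-\kappa z_-$, counts the indices with $\theta_k\le-\tau-\varepsilon$. Here we use $|\Theta_{kk}|\ge|\theta_k|$ and $\mu_k=0$ for odd $k$. ∎

### A.5 Proof of Theorem 2

Place the $M_0$ common spikes on the first $M_0$ coordinates, in the same way under both hypotheses. These coordinates carry no information, and replacing $p$ by $p-M_0$ changes $\theta$ by a factor tending to one. We may thus take $M_0=0$, $\sigma=1$ and $T_0=I$.

Under the alternative, let $T=I+(\sqrt\alpha-1)vv^\top$. The vector $v$ is uniform on $\{\pm p^{-1/2}\}^p$, conditioned on $|\sum_iv_i|\le2$. The conditioning event has probability at least $3/4$. We have $T^{-1}=I-\gamma vv^\top$, with
$$\gamma=1-\alpha^{-1/2}=\tfrac12\theta\kappa\{1+O(\kappa)\}.$$
Taking $C_0$ large makes $|\gamma|$ as small as needed. Constants below depend only on $G$.

**Reduction to two linear statistics.** Under the null, the pair $\zeta_i=(y_i,V'(y_i))^\top$ is centered and sub-Gaussian. Integration by parts gives
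$$\operatorname{Cov}\zeta_i=\begin{pmatrix}1&1\\1&J\end{pmatrix},\qquad\mathrm EV''(y_i)=J.$$
Put $(s,t)^\top=\sum_iv_i\zeta_i$. The likelihood ratio of one observation is
$$L_v=(1-\gamma)\exp\Big[-\sum_i\{V(y_i-\gamma sv_i)-V(y_i)\}\Big].$$
By Taylor's formula, the exponent is $\gamma st-\gamma^2Js^2/2$, up to an error of at most
$$C\gamma^2s^2\min\Big\{1,\ \Big|p^{-1}\sum_iV''(y_i)-J\Big|+|s|/\sqrt p\Big\}.$$
The pair $(s,t)$ is uniformly sub-Gaussian. Hölder's inequality therefore gives
$$L_v-1=F_v+b_v,\qquad\|b_v\|_2\le C\gamma^2/\sqrt p,$$
where $F_v=F(s,t)=(1-\gamma)\exp(\gamma st-\gamma^2Js^2/2)-1$.

Let $v'$ be an independent copy of $v$, and let $\langle\cdot,\cdot\rangle$ be the inner product under the null. Then
$$\mathrm E_0(d\mathrm P_1/d\mathrm P_0)^2=\mathrm E\langle L_v,L_{v'}\rangle^n\le\mathrm E\exp\{n\langle L_v-1,L_{v'}-1\rangle\}.$$
For $\eta>0$, the kernel
$$(1+\eta)\langle F_v,F_{v'}\rangle+(1+\eta^{-1})\langle b_v,b_{v'}\rangle-\langle L_v-1,L_{v'}-1\rangle$$
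is positive semidefinite, being the Gram kernel of $\eta^{1/2}F_v-\eta^{-1/2}b_v$. If $0\preceq K_1\preceq K_2$ as kernels, the Schur product theorem gives $\mathrm Ee^{K_1(v,v')}\le\mathrm Ee^{K_2(v,v')}$. Since $n\gamma^2\le Cp$, we obtain
$$\mathrm E_0(d\mathrm P_1/d\mathrm P_0)^2\le C_\eta\,\mathrm E\exp\{(1+\eta)n\langle F_v,F_{v'}\rangle\}.\tag{A.7}$$

**Gaussian replacement.** The product $F_vF_{v'}$ is a function of $z=\sum_i(v_i\zeta_i,v_i'\zeta_i)\in\mathbb R^4$. For any fixed $\eta_0>0$ and small $|\gamma|$, its derivatives up to order four are bounded by $C\gamma^2e^{\eta_0|z|^2}$.

By the conditioning in the prior, all but $4\sqrt p$ indices can be grouped into pairs $(i,j)$ with $(v_i,v_i')=-(v_j,v_j')$. The increment of such a pair is a linear function of $\zeta_i-\zeta_j$, so it is symmetric.

Now replace the $\zeta_i$ by Gaussian vectors with the same covariance, one pair or one unpaired index at a time. All intermediate sums are uniformly sub-Gaussian. For a pair, three moments match and the error is $O(\gamma^2p^{-2})$. For an unpaired index, it is $O(\gamma^2p^{-3/2})$. The total error is $O(\gamma^2/p)$.

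In the Gaussian model, write $t=s+\sqrt{J-1}\,t_0$, with $s$ and $t_0$ independent standard normals. Integrating over $t_0$ and then over $s$ gives $\mathrm EF=0$. The function $F$ is even, and $F=\gamma(st-1)+O(\gamma^2)$ in $L^2$, with $\operatorname{Var}(st)=J+1$. With $\rho=v^\top v'$, the Hermite expansion gives
$$\langle F_v,F_{v'}\rangle\le\gamma^2\{J+1+O(|\gamma|)\}\rho^2+C\gamma^2/p.$$

**Conclusion.** We have $n\gamma^2(J+1)=\tfrac12p(\theta/\tau)^2\{1+O(\kappa)\}$. Choose $\eta$ small and $C_0$ large. The exponent in (A.7) is then at most $C+\lambda p\rho^2/2$, for some $\lambda<1$ depending only on $G$ and $\varepsilon$. Removing the conditioning and using the sub-Gaussian bound for sums of signs,
$$\mathrm Ee^{\lambda p\rho^2/2}\le\tfrac{16}9(1-\lambda)^{-1/2}.$$
The second moment of the likelihood ratio is therefore bounded. The Cauchy–Schwarz inequality gives the theorem. ∎
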